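# Branching below the Critical Item: A Branch and Bound Approximation Scheme for the Capacitated Subtree of a Tree Problem with Non-negative Profits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the capacitated subtree of a tree problem (CSTP), the fractional variables of the linear programming bound form a connected block, whose top node is the critical item of Cho and Kim. For $n$ nodes and non-negative profits, we ask how the choice of a branching node in this block affects the work needed to prove an approximation ratio. We first show that branching on the critical item needs $\exp(\Theta((n/\rho)\ln\rho))$ subproblems in the worst case to prove a ratio $\rho\in[2,n/7]$, given the optimal value. We then show that branching on the deepest node of the block, with a simple rounding step, finds a solution and proves it to be within $1+\varepsilon$ of optimal after $O(n^{3k})$ subproblems, where $k=\lceil 1/\varepsilon\rceil$. This holds in every search order. Finally, if non-fractional variables may also be chosen, the best possible worst-case number of terminal subproblems is $(1+o(1))n^k/k!$ for fixed $\varepsilon<1$, and it remains polynomial for any fixed number of capacity constraints.

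## 1. Introduction

Let $T$ be a tree with root $0$ and $n$ other nodes, where node $j$ has profit $c_j$ and demand $d_j$. The capacitated subtree of a tree problem (CSTP), or tree knapsack problem, asks for a most profitable subtree that contains the root and has total demand at most $H$. It describes the choice of subscribers for one concentrator in a local access network. When $T$ is a star, it is the 0-1 knapsack problem.

Dynamic programming (DP) solves CSTP in pseudopolynomial time and gives a fully polynomial approximation scheme (see Cho and Shaw [4] and Johnson and Niemi [11]). Cho and Kim [3] defined the *critical item* of CSTP, computed the linear programming (LP) bound from it, and built a branch-and-bound (B&B) algorithm that outperformed DP on most of their random instances (see also Shaw and Cho [15]). Dose *et al* [7] describe the LP optimum under general precedence constraints.

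In the 0-1 knapsack problem, the critical item is the only fractional variable. In CSTP it is the top of a whole block of fractional nodes, so there is a choice to make. *On which node of the block should one branch, and how fast does the gap between the bounds then close?*

Polynomial bounds for B&B are known for random programs with few constraints (see Dey *et al* [6]). The closest worst-case result is that of Encz *et al* [8], who proved that best-first B&B is a polynomial time approximation scheme for a fixed number of knapsacks. For one knapsack their bound is $n^{O(1/\varepsilon^2)}$. We follow them in counting the variables set to 1 along a path of the decision tree. Their proof uses the fact that each such step secures a fixed share of the remaining bound as profit. This fails on trees, where a step may secure almost nothing and the LP bound may be $\Omega(n)$ times the optimal value. We know of no earlier guarantee of this kind under precedence constraints.

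We show that, for non-negative profits, the two ends of the block behave in opposite ways. Branching at the top takes exponential time to prove any constant ratio (Theorem 1). Branching at the bottom gives an approximation scheme with $n^{O(1/\varepsilon)}$ subproblems, even in depth-first order (Theorem 2). We also determine the asymptotically best bound over all rules that branch on variables (Theorem 3).

With one capacity, the DP scheme of [11] is still faster in the worst case. With two capacities, no fully polynomial scheme exists unless P = NP (see Magazine and Chern [13]), but B&B remains an approximation scheme (Theorem 4). As a consequence, the polynomial-size approximate formulations of Bienstock [2] and Pritchard [14] for knapsack problems have counterparts on trees.

Section 2 fixes the notation, and Section 3 studies the block and its rounding. Sections 4 and 5 treat branching at the top and at the bottom. Section 6 allows arbitrary variables, Section 7 gives an example, and Section 8 concludes.

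## 2. Problem Formulation

Let $V=\{0,1,\dots,n\}$, and let $p_j$ be the predecessor of $j$. We write $P[i,j]$ for the path from $i$ to $j$, $P(i,j]$ for $P[i,j]\setminus\{i\}$, and $T(j)$ for the set consisting of $j$ and its descendants. For $X\subseteq V$, let $c(X)$ and $d(X)$ be its total profit and demand. A *rooted subtree* is a connected set containing $0$. A set $Y\subseteq X$ is *closed in* $X$ if $T(j)\cap X\subseteq Y$ for all $j\in Y$. The problem is

$$
\text{(CSTP)}\qquad C^*=\max\Big\{\sum_{j}c_jx_j \;\Big|\; x_0=1,\ \ x_{p_j}\ge x_j\ (j\ne0),\ \ \sum_j d_jx_j\le H,\ \ x_j\in\{0,1\}\Big\}.
$$

Throughout, profits and demands are non-negative. We may then assume that $d_j>0$ for $j\neq0$, since a node of zero demand can be merged with its predecessor. We also discard nodes with $d(P[0,j])>H$, so that $c_j\le C^*$ for all $j$.

A *subproblem* is a pair $(F,Z)$ of disjoint sets, where $F$ is a rooted subtree fixed to 1 and $Z$ is a set closed in $V$ and fixed to 0. The other nodes are *free*. Its bound $U$ is the value of its LP relaxation, with $U=-\infty$ if $d(F)>H$. Branching on a free node $v$ creates the *0-branch* $(F,Z\cup T(v))$ and the *1-branch* $(F\cup P[0,v],Z)$.

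Repeated branching from $(\{0\},\emptyset)$ gives a *decision tree*, whose *size* is its number of terminal subproblems. The tree *proves the ratio* $\rho$ if $U\le\rho C^*$ at every terminal subproblem. Any B&B run that stops with its LP bounds within a factor $\rho$ of its incumbent value has built such a tree.

A terminal subproblem is determined by its sequence of at most $n$ branches. Hence, if every path has at most $t$ 1-branches, or every path has at most $t$ 0-branches, then

$$
\text{size}\le\sum_{0\le i\le t}\binom ni. \tag{2.1}
$$

## 3. Critical Block and Rounding

Consider a subproblem with $d(F)\le H<d(V\setminus Z)$. The procedure of [3] starts with $X=V\setminus Z$. It repeatedly deletes a set $X\cap T(j)$, with $j\in X$ free, of smallest profit-to-demand ratio, and stops when $d(X)\le H$. This takes $O(n^2)$ time.

Let $S$ be the remaining tree and $B$ the last set deleted. We call $B$ the *critical block*. Its top node $s$ is the critical item. Put $\lambda=c(B)/d(B)$. As shown in [3], an LP optimum equals 1 on $S$, $(H-d(S))/d(B)$ on $B$, and 0 elsewhere, so that

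$$
U=c(S)+\lambda(H-d(S)). \tag{3.1}
$$

**Lemma 1.**

*(a) If a set $Y$ of free nodes is closed in $S\cup B$, then $c(Y)\ge\lambda d(Y)$.*

*(b) If $Y$ is disjoint from $S\cup B\cup Z$ and $S\cup B\cup Y$ is a rooted subtree, then $c(Y)\le\lambda d(Y)$.*

*(c) If $Y$ is closed in $B$ and $x$ is feasible for the LP relaxation of $(F,Z)$, then*

$$
\sum_{j\notin Y}c_jx_j+\lambda\sum_{j\in Y}d_jx_j\le U.
$$

**Proof:** (a) $Y$ is a disjoint union of candidates for the last deletion, and each of these has ratio at least $\lambda$.

(b) Deleting a set of smallest ratio does not lower the ratio of any remaining candidate. So each set $D$ deleted before $B$ has ratio $\lambda_D\le\lambda$. The set $D\setminus Y$ is closed in $D$, so $c(D\setminus Y)\ge\lambda_Dd(D\setminus Y)$ as in (a). Therefore $c(D\cap Y)\le\lambda d(D\cap Y)$. Now sum over $D$.

(c) Put $a=c-\lambda d$, so that $a(B)=0$. Let $X$ be a rooted subtree with $F\subseteq X\subseteq V\setminus Z$, and let $X_1=(X\cap(S\cup B))\setminus Y$. Then $X_1$ is a rooted subtree containing $F$. Applying (a) to $(S\cup B)\setminus X_1$ gives $a(X_1)\le a(S)$. By (b), $a(X\setminus(S\cup B))\le0$. Thus $a(X\setminus Y)\le a(S)=U-\lambda H$.

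The vector $x$ is the average over $\theta\in(0,1]$ of the incidence vectors of the rooted subtrees $\{j\mid x_j\ge\theta\}$. Hence $\sum_{j\notin Y}a_jx_j\le U-\lambda H$. Adding $\lambda\sum_jd_jx_j\le\lambda H$ proves (c). □

Applying (a) to $(S\cup B)\setminus F$ gives $c(S\setminus F)\ge\lambda d(S\setminus F)$. With (3.1), this yields

$$
U\ge\lambda(H-d(F)). \tag{3.2}
$$

**Definition 1.** The *depth* of the critical block is $\Delta=\max_{j\in B}d(P[s,j])$. A node attaining this maximum is a *deepest node* of $B$.

The loss in rounding is governed by the depth of the block. Linhares and Swamy [12] proved a related bound, with a loss of one chain, for trees with the reverse precedence order.

**Lemma 2.** *In $O(n)$ further time, one can find a node $b\in B$, a rooted subtree $X^+\supseteq S\cup P[s,b]$, and feasible solutions $X^-\supseteq S$ and $X^\circ$ of CSTP such that:*

*(a) $c(X^+)\ge U$ and $H<d(X^+)\le H+d(P[s,b])\le H+\Delta$;*

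*(b) $c(X^-)\ge U-\lambda\Delta$;*

*(c) if $r\ge2$ pairwise disjoint sets $X^+\cap T(u)$ each have demand at least $d(X^+)-H$, then $c(X^\circ)\ge(1-1/r)U$.*

**Proof:** List $B$ in depth-first postorder as $b_1,b_2,\dots$. Given $h\in[d(S),H]$, let $Y=\{b_1,\dots,b_i\}$ be the shortest prefix with $d(S)+d(Y)>h$. This set is closed in $B$, and every ancestor in $B$ of one of its nodes lies in $Y\cup P[s,b_i]$. So $X(h)=S\cup Y\cup P[s,b_i]$ is a rooted subtree. The minimality of $i$ and Lemma 1(a) give

$$
h<d(X(h))\le h+d(P[s,b_i]),\qquad c(X(h))\ge c(S)+\lambda d(Y)\ge U-\lambda(H-h).
$$

Take $X^+=X(H)$, with $b$ the corresponding node $b_i$. Take $X^-=X(H-\Delta)$ if $H-\Delta\ge d(S)$, and $X^-=S$ otherwise. In the latter case (b) follows from (3.1).

Let $X^\circ$ be the most profitable feasible set of the form $X^+\setminus T(u)$ with $u\ne0$. One exists, namely for $u=s$. In (c), removing any one of the $r$ sets restores feasibility, and one of them has profit at most $c(X^+)/r$. □

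The solution $X^\circ$ may omit nodes of $F$. This is harmless, since it is used only as an incumbent.

## 4. Branching on the Critical Item

**Theorem 1.** *Let $2\le\rho\le n/7$, and suppose that every branching is on the critical item.*

*(a) There is an instance with at most $n$ non-root nodes on which every decision tree proving the ratio $\rho$ has size at least $(2\rho)^{\lfloor n/(7\rho)\rfloor}$.*

*(b) On every instance, a decision tree that branches only where $U>\rho C^*$ has size at most $(e(\rho-1))^{n/(\rho-1)}$.*

**Proof:** (a) Put

$$
g=2\lfloor\rho\rfloor+2,\qquad m=\lfloor n/(7\rho)\rfloor,\qquad W=mg+1,\qquad H=(g+2)W-1.
$$

The root has zero profit and demand, and $m$ identical *brooms* hang from it. A broom begins with a *stem*, which is a path of $g$ nodes of demand 1 and profit 0. Next comes a *hub* of demand $gW$ and profit 0. The hub has $g$ leaves, each of demand $W$ and profit 1. There are $m(2g+1)\le n$ non-root nodes. One leaf can be served, but two leaves need demand more than $(g+2)W$. Hence $C^*=1$.

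We claim that every branching node is a successor of a node of $F$. If this has been true so far, the free nodes form whole sets $T(u)$ with $p_u\in F$. Within a broom, $c(T(j))/d(T(j))$ strictly increases from each node to its successors. So the procedure of Section 3 deletes only whole sets $T(u)$, and the claim follows by induction.

For $\alpha\in\{0,\dots,g\}^m$, let $X_\alpha$ consist of the root and the first $\alpha_i$ stem nodes of broom $i$, for each $i$. Let $(F,Z)$ be the terminal subproblem containing the solution $X_\alpha$. Suppose $Z$ misses some broom. Set all stem nodes outside $Z$ to 1, and set the hub and leaves of that broom to $1/2$. This uses demand at most $mg+gW\le H$, so $U\ge g/2>\rho$, a contradiction.

Thus each broom $i$ contains the node of some 0-branch leading to $(F,Z)$. That node is outside $X_\alpha$, and by the claim its predecessor is in $F\subseteq X_\alpha$. It is therefore node number $\alpha_i+1$ of the broom. It follows that $F=X_\alpha$, so there are at least $(g+1)^m\ge(2\rho)^m$ terminal subproblems.

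(b) Where branching occurs, $\rho C^*<U\le c(S)+c(B)\le(1+|B|)C^*$. So each 0-branch removes more than $\rho-1$ free nodes, and a path has at most $t=n/(\rho-1)$ 0-branches. Apply (2.1) and $\sum_{i\le t}\binom ni\le(en/t)^t$. □

The bound at the root already proves the ratio $n+1$. By Theorem 1, polynomially many branchings on critical items improve this worst-case ratio by only a constant factor.

Algorithm 3 of [3] also branches on the tops of the sets deleted before $B$, and it rounds $U$ down. The proof of (a) covers both features, since those tops are also successors of nodes of $F$, and $g/2$ is an integer.

## 5. Branching on the Deepest Node

We now keep the same bound, but branch at the other end of the block.

**Algorithm 1.**

```
begin
  z := c_0;  LIST := {({0}, ∅)};
  while (LIST ≠ ∅) do
  begin
    remove any subproblem (F, Z) from LIST;
    if (d(V \ Z) ≤ H) then
      z := max{z, c(V \ Z)};
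    else if (d(F) ≤ H) then
      compute B, U, X⁻ and X°;
      z := max{z, c(X⁻), c(X°)};
      if (U > (1 + ε) z) then
        v := a deepest node of B;
        put the 0-branch and the 1-branch on v into LIST;
      end if
    end if
  end
  return a solution of value z;
end
```

When branching occurs, $U>z\ge c(S)$, so $x_v$ is fractional. Thus the rule chooses among the fractional variables by the fixed priorities $d(P[0,j])$.

**Theorem 2.** *Let $\varepsilon>0$ and $k=\lceil1/\varepsilon\rceil$. For every search order and all ways of breaking ties, Algorithm 1 returns a value $z\ge C^*/(1+\varepsilon)$, and every path of its decision tree has at most $3k$ 1-branches. Hence the tree has size $O(n^{3k})$, and the running time is $O(n^{3k+2})$.*

**Proof:** An optimal solution belongs to some terminal subproblem, whose bound is at most $(1+\varepsilon)z$. This proves the first assertion.

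Consider any subproblem at which branching occurs. Let $U$ be its bound, $x$ its LP optimum, and $z$ the incumbent value at that moment. Suppose that $t\ge1$ 1-branches lead to it. By (2.1), it suffices to prove $t\le3k-1$.

Number the subproblems at which these 1-branches were taken by $l=1,\dots,t$ in order, and give their data the subscript $l$. Put $P_l=P[s_l,v_l]$, so that $d(P_l)=\Delta_l$. The nodes of $P_l$ are free at step $l$ and fixed to 1 afterwards. Hence these paths are pairwise disjoint, and $x$ equals 1 on all of them. Bounds do not increase along a path of the decision tree, and the incumbent value does not decrease. So, by Lemma 2(b),

$$
U_l\ge U>\Big(1+\frac1k\Big)z,\qquad U_l\le z+\lambda_l\Delta_l\qquad(l=1,\dots,t). \tag{5.1}
$$

Choose $q$ with $\Delta_q=\min_l\Delta_l$. Write $l\prec j$ if $l<j$, $B_l\cap B_j\ne\emptyset$ and $\lambda_l<\lambda_j$. Let $I$ be the set of indices $l<q$ such that $l\prec j$ for some $j<q$, and let $J=\{1,\dots,q-1\}\setminus I$. We count the indices $l\ge q$, those of $I$, and those of $J$ separately.

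*Step 1: there are at most $k$ indices $l\ge q$.* By (5.1) and (3.2),

$$
(k+1)\lambda_q\Delta_q\ge(k+1)(U_q-z)>U_q\ge\lambda_q(H-d(F_q)).
$$

So $\lambda_q>0$ and $H-d(F_q)<(k+1)\Delta_q$. The paths $P_q,\dots,P_t$ lie outside $F_q$, each has demand at least $\Delta_q$, and $x$ serves all of them. Therefore $t-q+1\le k$.

*Step 2: if $l\prec j$, then $B_j\subseteq B_l$.* First take any $l<j$ and $y\in B_l\cap B_j$. Both $s_l$ and $s_j$ lie on $P[0,y]$. At step $j$, the node $s_l$ is fixed to 1 and $s_j$ is free, so $s_l$ is the higher of the two. Hence

$$
l<j,\quad y\in B_l\cap B_j\quad\Longrightarrow\quad P[s_j,y]\subseteq B_l. \tag{5.2}
$$

Now let $l\prec j$ and $Y=B_j\setminus B_l$. By (5.2), $Y$ is closed in $B_j$, so $c(Y)\ge\lambda_jd(Y)$ by Lemma 1(a). Also $s_j\in B_l$, so $S_l\cup B_l\cup Y$ is a rooted subtree. The set $Y$ misses $S_l$ because $Y\subseteq T(s_l)$, and it misses $Z_l$ because $Z_l\subseteq Z_j$. Lemma 1(b) gives $c(Y)\le\lambda_ld(Y)$. Since $\lambda_l<\lambda_j$, we get $d(Y)=0$, and $Y$ is empty.

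*Step 3: $|I|\le k-1$.* Let

$$
K=\{u\in X_q^+\mid d(X_q^+\cap T(u))\ge\Delta_q\}.
$$

This is a rooted subtree or is empty. If it had $k+1$ leaves, parts (a) and (c) of Lemma 2 would give $z\ge kU_q/(k+1)$, contrary to (5.1). So $K$ has at most $k$ leaves, and at most $k-1$ nodes have two or more successors in $K$.

Let $l\in I$, say $l\prec j<q$, and let $w$ be the lowest common ancestor of $v_l$ and $v_j$. By Step 2, $v_j\in B_l$, so $w\in P_l$. The path $P_j$ misses $P[0,v_l]$, so $P_j\subseteq P(w,v_j]$. Since $v_l$ is a deepest node of $B_l$,

$$
d(P(w,v_l])\ge d(P(w,v_j])\ge\Delta_j\ge\Delta_q>0.
$$

Both paths lie in $F_q\subseteq X_q^+$. Hence $w$ has two successors in $K$. Different indices $l$ give different nodes $w$, because the paths $P_l$ are disjoint. So $|I|\le k-1$.

*Step 4: $|J|\le k$.* For $l\in J$, put

$$
Y_l=B_l\setminus\bigcup_{i\in J,\ i<l}B_i.
$$

These sets are pairwise disjoint, and $Y_l$ is closed in $B_l$ by (5.2). The vector $x$ is feasible for the LP relaxation at step $l$. So Lemma 1(c) and (5.1) give

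$$
\sum_{y\notin Y_l}c_yx_y+\lambda_l\sum_{y\in Y_l}d_yx_y\le z+\lambda_l\Delta_l\qquad(l\in J). \tag{5.3}
$$

We add these inequalities. The first terms sum to at least $(|J|-1)U$, since the sets $Y_l$ are disjoint.

For the second terms, take $j\in J$ and $y\in P_j$. Then $x_y=1$, and $y$ lies in exactly one set $Y_l$, with $l\le j$. The blocks $B_l$ and $B_j$ meet and $l\notin I$, so $\lambda_l\ge\lambda_j$. Thus $y$ contributes at least $\lambda_jd_y$. The paths $P_j$ are disjoint, so the second terms sum to at least $\sum_{j\in J}\lambda_j\Delta_j$.

After cancellation we obtain $(|J|-1)U\le|J|z$. By (5.1), this forces $|J|\le k$.

Steps 1, 3 and 4 give $t\le k+(k-1)+k=3k-1$. □

## 6. Branching on Arbitrary Variables

We now allow branching on variables that are integral in the LP optimum. Call a free node $v$ *farthest* if it maximizes $d(P[0,v]\setminus F)$ over all free nodes. This choice ignores the profits. It is a tree version of the farthest-first rule of Gonzalez [9]. The next lemma needs only non-negative demands.

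**Lemma 3.** *Let $v_1,\dots,v_t$, $t\ge1$, be nodes of 1-branches leading to $(F,Z)$, in order, each farthest when it was chosen. Let $v_{t+1}$ be free in $(F,Z)$, with $\delta=d(P[0,v_{t+1}]\setminus F)>0$. Then there are nodes $u_i\in P[0,v_i]$, $i=1,\dots,t+1$, such that $d(P[u_i,v_i])\ge\delta$ and the sets $T(u_i)$ are pairwise disjoint.*

**Proof:** Write $Q_i=P[0,v_i]$. Let $F_i$ be the fixed subtree when $v_i$ was chosen, and let $F_{t+1}=F$. Since $v_{t+1}$ was free at every earlier step, $d(Q_j\setminus F_j)\ge\delta$ for all $j$.

For $i<j$, the choice of $v_i$ gives $d(Q_i\setminus F_i)\ge d(Q_j\setminus F_i)$. Subtracting the common part and using $Q_i\cup F_i\subseteq F_j$, we get

$$
d(Q_i\setminus(Q_j\cup F_i))\ge d(Q_j\setminus(Q_i\cup F_i))\ge\delta.
$$

So $d(Q_i\setminus Q_j)\ge\delta$ whenever $i\ne j$. Let $u_i$ be the lowest node of $Q_i$ with $d(P[u_i,v_i])\ge\delta$. Then $u_i\notin Q_j$ for $j\ne i$, so $u_j\notin T(u_i)$. □

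**Theorem 3.** *Let $0<\varepsilon<1$, $k=\lceil1/\varepsilon\rceil$ and $n\ge k$.*

*(a) If Algorithm 1 branches on a farthest node instead, its decision tree has size at most $\sum_{i=0}^k\binom ni$.*

*(b) There is an instance on which every decision tree proving the ratio $1+\varepsilon$ has size at least $\binom nk+\binom n{k-1}$.*

*For fixed $\varepsilon$, both bounds are $(1+o(1))n^k/k!$.*

**Proof:** (a) Suppose that $k$ 1-branches lead to a subproblem with $d(F)\le H<d(V\setminus Z)$. Apply Lemma 3, taking for $v_{k+1}$ the node $b$ of Lemma 2. Then $\delta\ge d(P[s,b])\ge d(X^+)-H>0$, and all $k+1$ paths $P[0,v_i]$ lie in $X^+$. Lemma 2(c) gives $U\le(1+1/k)c(X^\circ)$, so no branching occurs. Now use (2.1).

(b) We adapt the example of Jeroslow [10]. Take a star with $c_0=d_0=0$, with $n$ leaves of profit 1 and demand $W$, and with $H=kW-1$. Then $C^*=k-1$. Since $\varepsilon(k-1)<1$, we can choose $W$ so that $k-1/W>(1+\varepsilon)C^*$.

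Every subproblem with at most $k-1$ leaves fixed to 1 and at most $n-k$ leaves fixed to 0 has $U=k-1/W$, so it is not terminal. Thus every sequence of branches, stopped at its $k$-th one or its $(n-k+1)$-th zero, occurs in the decision tree. There are $\binom{n+1}k=\binom nk+\binom n{k-1}$ such sequences, and none is a prefix of another. □

So the worst case over all trees is asymptotically attained on a star. Part (b) also shows that the exponent in Theorem 2 is optimal up to the factor 3.

We next allow $M$ constraints $\sum_jd^r_jx_j\le H_r$, $r=1,\dots,M$, with non-negative data and a feasible root. We use the following theorem of Stromquist and Woodall [16]: *given $\nu$ non-atomic probability measures on an interval and $\mu\in[0,1]$, some union of at most $\nu$ subintervals has measure $\mu$ under each of them.*

**Theorem 4.** *Fix $M$ and $0<\varepsilon\le1$. For CSTP with $M$ capacities, there is a decision tree of size $n^{O(M^4/\varepsilon)}$ that does not depend on the profits and proves the ratio $1+\varepsilon$ for all non-negative profits. The tree and a solution of value at least $C^*/(1+\varepsilon)$ can be found in polynomial time.*

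**Proof:** Put $k=\lceil1/\varepsilon\rceil$, $N=2M(M+1)$ and $L=MN(k+1)$. While the number of 1-branches taken lies in $[(r-1)L,rL)$, branch on a farthest node with respect to $d^r$. Stop after $ML$ 1-branches or when no free node remains. The size bound follows from (2.1).

It suffices to find a solution of profit at least $kU/(k+1)$ for each feasible terminal subproblem that has a free node. Let $\delta_r$ be the largest value of $d^r(P[0,j]\setminus F)$ over its free nodes $j$, and let $x$ be an optimal vertex of its LP relaxation.

Divide the fractional nodes into *blocks*, that is, maximal connected sets on which $x$ is constant. There are at most $M$ blocks. Otherwise a non-zero combination of their incidence vectors would be orthogonal to every $d^r$, and $x$ could be moved slightly in both directions along it.

Take a block with value $\mu$, list it in preorder, and represent its nodes by consecutive unit intervals. Spreading each profit and demand uniformly over its unit interval defines $M+1$ measures. By [16], applied to the non-zero ones, at most $M+1$ disjoint intervals carry exactly the fraction $\mu$ of each. Each of these intervals meets a *run* of consecutive nodes.

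Let $X$ consist of the nodes with $x_j=1$, the runs of all blocks, and all their ancestors. Then $c(X)\ge U$. In preorder, an ancestor of a node of a run either belongs to the run or is an ancestor of its first node. So, beyond the demand carried by its interval, a run adds at most the free part of the path to its first node, together with its last node. This is at most $2\delta_r$ in constraint $r$. There are at most $N/2$ runs, so

$$
d^r(X)\le H_r+N\delta_r\qquad(r=1,\dots,M).
$$

For each $r$ with $\delta_r>0$, apply Lemma 3 to the $L$ 1-branches chosen for $d^r$. It gives $L$ disjoint sets $X\cap T(u)$, each of $d^r$-demand at least $\delta_r$. Delete the $N$ least profitable of them. This restores constraint $r$ at a cost of at most $(N/L)c(X)$. The total loss over all $r$ is at most $c(X)/(k+1)$, as required. Suitable runs can be found by trying all $n^{O(M^2)}$ choices. □

**Corollary 1.** *For fixed $M$ and $\varepsilon>0$, CSTP with $M$ capacities has an LP relaxation of polynomial size, with additional variables, whose constraints do not depend on the profits and whose value is at most $(1+\varepsilon)C^*$ for all non-negative profits. For $M=1$, size $O(n^{\lceil1/\varepsilon\rceil+1})$ suffices.*

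**Proof:** Use the decision tree of Theorem 4. For $M=1$, branch instead on farthest nodes until $k=\lceil1/\varepsilon\rceil$ 1-branches have been taken or no free node remains. The proof of Theorem 3(a) shows that this tree proves the ratio $1+1/k$ for all non-negative profits. Take the convex hull of the terminal LP polytopes. By Balas [1], it has an extended formulation whose size is linear in the total size of their descriptions. □

Cornuéjols and Dubey [5] used decision trees of this skewed shape to give exact formulations of knapsack sets in which only a few items fit.

## 7. Example

Take the construction of Theorem 1 with $g=6$ and $m=38$. Then $n=494$, $W=229$, $H=1831$ and $C^*=1$. The number of nodes is within the range tested in [3]. To prove the ratio 2 by branching on critical items, at least $7^{38}>10^{32}$ terminal subproblems are needed, even if the optimal solution is supplied at the start.

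Now run Algorithm 1 with $\varepsilon=1$. At the root, $S=\{0\}$ and $B$ is one whole broom, of depth $\Delta=6+1374+229=1609$. The solution $X^-$ is the path to one leaf, so $z=1$.

Whenever branching occurs, $\lambda>0$. A deepest node $v$ is a leaf of $B$, so $c_v>0$ by Lemma 1(a). Thus $v$ is one of the 228 profitable leaves. Its 1-branch leaves capacity $1831-1609=222$, so it has $U\le1+222/229<2$ and is fathomed. The decision tree therefore has size at most 229. Since profits are integers and the bounds of the 1-branches are below 2, none of them contains a better solution.

## 8. Conclusions

We have shown that, for CSTP with non-negative profits, the position of the branching node in the critical block decides whether B&B closes the gap in polynomial time. The critical item needs exponentially many subproblems in the worst case for every constant ratio, while a deepest node proves the ratio $1+\varepsilon$ with $O(n^{3\lceil1/\varepsilon\rceil})$. A farthest node attains the asymptotically optimal worst-case size, and this rule extends to any fixed number of capacities.

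Two questions remain open. For $\varepsilon<1$, the exact exponent of the deepest-node rule lies between $\lceil1/\varepsilon\rceil$ and $3\lceil1/\varepsilon\rceil$. Also, Theorem 4 branches on non-fractional variables, and we do not know whether fractional variables suffice when there are two or more capacities.
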